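# Can Any Search Use Heuristics Better Than Metropolis?

Claude

*Autonomous unpublished manuscript*

**– Exact Black-Box Hitting-time Exponents for Hierarchical and Overlapping Heuristics**

## Abstract

Data-driven Markov chain search builds a solution from many local proposals (heuristics) and uses posterior probabilities to reject bad partial solutions. For a single heuristic, Maciuca and Zhu computed the expected time to first hit the optimum. They asked what happens when heuristics are combined across dimensions and scales, and why a search should be a Markov chain with detailed balance at all.

We study these questions in a black-box model, which counts calls to the heuristics and posteriors and not the computation between calls. The arrangement of the heuristics is fixed, their accuracies are powers of a parameter $N\to\infty$, and we determine the best worst-case exponent of $N$.

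(i) When the heuristics form a tree, we find the exponent for every memory size. It is the height of the lowest barrier over all orders of assembling the solution. A simple Metropolis chain attains it for $N^{o(1)}$ bits of memory, so no search with that little memory, reversible or not, has a better exponent.

(ii) When the heuristics overlap arbitrarily and memory is unlimited, the exponent is a maximum of joint entropy. Every linear information inequality, including the non-Shannon ones, yields a hitting-time bound.

**Keywords** Markov Chain Monte Carlo, First Hitting Time, Coarse-to-fine Search, Time–Memory Trade-off, Information Inequalities.

## 1 Introduction

Many inference problems in vision come down to finding the mode $x^*$ of a posterior $p$ on a space far too large to enumerate. Data-driven Markov chain Monte Carlo [16] attacks them with heuristics, which are cheap distributions that propose values for a few variables at a time. A Metropolis rule then decides which proposals survive.

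Maciuca and Zhu [12] analysed one heuristic $q$ that proposes the whole state. If $p$ and $q$ overlap well, the mode is hit after about $1/\min\{p(x^*),q(x^*)\}$ steps, whatever the size of the space. Their result also exposes a puzzle. Drawing from $q$ and never rejecting takes $1/q(x^*)$ steps, which is at least as good. They suggested that rejection pays off only when there are many local heuristics, and they left two questions open.

1. What is the hitting time when heuristics act on different dimensions, are composed with each other, or are applied from coarse to fine?
2. Is there a reason for the search to be a Markov chain with detailed balance?

The second question cannot be settled by analysing one chain. It calls for a lower bound on every procedure that has access to the same heuristics. In this paper we prove such bounds in a worst-case black-box model, together with searches that match them.

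For hierarchical heuristics the answer has three parts. Rejection can reduce the exponent of the hitting time enormously. Detailed balance costs nothing, since the Metropolis chain has the best exponent among all searches with small memory. The small memory itself does have a cost, and we compute it exactly. For overlapping heuristics we determine the exponent when memory is unlimited.

Section 2 states the results, and Section 3 compares them with earlier work. Section 4 contains the proofs for hierarchies and Section 5 those for overlapping heuristics. Section 6 lists what remains open.

## 2 Overview of our results

Let $V$ be a set of $n$ variables with finite label sets $\Omega_v$. For $S\subseteq V$ write $\Omega_S=\prod_{v\in S}\Omega_v$, and let $x_S$ be the restriction of $x$ to $S$. The target $p$ is a probability on $\Omega_V$.

**Definition 1** *A* design *consists of pairs $A_j\subset B_j\subseteq V$ for $j=1,\dots,M$ and sets $C_k\subseteq V$ for $k=1,\dots,K$. An* instance *of the design supplies the label sets, the target $p$, and*

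- *a* heuristic *$q_j$ for each $j$: for every context $a\in\Omega_{A_j}$, a probability $q_j(\cdot\mid a)$ on the extensions of $a$ to $B_j$;*
- *a* coarse posterior *$p_k$ for each $k$: a probability on $\Omega_{C_k}$.*

We abbreviate $q_j(x)=q_j(x_{B_j}\mid x_{A_j})$ and $p_k(x)=p_k(x_{C_k})$. These distributions need not be consistent with each other or with $p$. Heuristics can be sampled, whereas posteriors can only be evaluated.

**Definition 2** *A* search *is a randomized procedure that makes one call in each step. A call draws from some $q_j(\cdot\mid a)$, evaluates some $q_j$ or $p_k$ at a point, or* visits *a state by evaluating $p$ there. The* first hitting time *$\tau(x)$ is the step at which $x$ is first visited. The search has $s$ bits of* memory *if it carries only an $s$-bit string from one step to the next.*

Computation between calls is free, and so is access to a clock and to random bits. Searches with small memory therefore include non-reversible and time-dependent Markov chains, and chains with auxiliary variables.

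**Definition 3** *For nonnegative vectors $c,d$, a state $x$ is $(c,d)$-*informed *if*
$$q_j(x)\ge N^{-c_j}\ \ \text{for all } j,\qquad p_k(x)\ge N^{-d_k}\ \ \text{for all }k.$$
*The* search exponent *$\gamma(\mu)$ is the infimum of the $t$ with the following property. For some $\varepsilon>0$ and all large $N$, a search with $N^{\mu+o(1)}$ bits of memory has $E[\tau(x^*)]\le N^t$ on every instance whose unique mode $x^*$ is $(c+\varepsilon,d+\varepsilon)$-informed. With no limit on memory we write $\gamma(\infty)$.*

Here the design and $c,d$ are fixed and known. Labels and probability values have at most $\ell_N$ bits, where $\ell_N$ is any sequence with $\ell_N/\ln N\to\infty$ and $\ell_N=N^{o(1)}$. Thus the space may be larger than every power of $N$.

**Hierarchies.** Let $V$ be the nodes of a rooted tree, and let $V_u$ consist of $u$ and its descendants. Each node has a heuristic $q_u$ that proposes the label of $u$ given the labels on $V_u\setminus\{u\}$. Each node other than the root has a coarse posterior $p_u$ on $\Omega_{V_u}$. We call this design a *hierarchy*. A path describes coarse-to-fine refinement, a star describes separate heuristics in separate dimensions, and a general tree describes parts composed into objects.

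Put
$$r_u(x)=q_u(x)\prod_{v\text{ child of }u}p_v(x),\qquad a_u=c_u+\sum_{v\text{ child of }u}d_v .$$
Then $r_u$ is a probability on $\Omega_{V_u}$, and $r_u(x)\ge N^{-a_u}$ at an informed state. We assume $d_u\le a_u$. This loses nothing, because otherwise $r_u$ can be used in place of $p_u$.

A set $S\subseteq V$ is *closed* if it contains the children of its members. Let $\mathrm{top}(S)$ be the members of $S$ with no parent in $S$. The *assembly chain* moves on pairs $(S,y)$, with $S$ closed and $y\in\Omega_S$. It starts at $S=\emptyset$, and each transition picks a node $u$ uniformly.

- If $u\notin S$ and all its children are in $S$, draw its label from $q_u$ and accept with probability $\min\{1,p_u/r_u\}$.
- If $u\in\mathrm{top}(S)$, erase its label with probability $\min\{1,r_u/p_u\}$.
- Otherwise stay.

At the root we take $p_u=p$, or the mixture $p_u=(p+r_u)/2$.

A *schedule* $\sigma$ is an ordering of $V$ with children before parents. Let $W_\sigma(u)$ be the set of nodes *waiting* at $u$, namely those that come before $u$ and whose parents come after $u$.

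**Theorem 1** *For every instance of a hierarchy and every state $x$, the expected number of transitions before the assembly chain reaches $(V,x)$ is at most*
$$n2^n\,\min_\sigma\sum_{u\in V}\frac{1}{\min\{p_u(x),r_u(x)\}\prod_{v\in W_\sigma(u)}p_v(x)}. \tag{1}$$

For one node this is $2/\min\{p(x),q(x)\}$, the form found in [12]. Our main result says that the exponent in (1) cannot be improved with small memory, and gives the exact gain from more memory. Define the *barrier*
$$\beta(\mu)=\min_\sigma\ \max_{u\in V}\Big[a_u+\sum_{v\in W_\sigma(u)}(d_v-\mu)_+\Big]. \tag{2}$$

**Theorem 2** *For every fixed hierarchy with $d_u\le a_u$, and every $\mu\ge0$,*
$$\gamma(\mu)=\beta(\mu).$$
*The assembly chain, with the mixture at the root, attains $\gamma(0)$ without knowing $c$, $d$ or the best schedule. Conversely, there is a random instance with an informed mode such that, for every $t<\beta(\mu)$, every search with $N^{\mu+o(1)}$ bits has $P(\tau(x^*)\le N^t)\to0$.*

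As an example, take a complete binary tree of fixed depth $L\ge1$. Let $c_u=1$ at the leaves, $c_u=0$ elsewhere, and $d_u=1$ throughout. Each part is then known only up to a list of $N$ candidates. We will find that
$$\beta(\mu)=2+(L-1)(1-\mu),\qquad 0\le\mu\le1. \tag{3}$$
For $L=10$ the optimal numbers of steps are as follows, up to factors $N^{o(1)}$.

| Search | Steps |
|---|---|
| No coarse posteriors, any memory | $N^{1024}$ |
| Metropolis assembly chain, or the best search with $N^{o(1)}$ bits | $N^{11}$ |
| Best search with $\sqrt N$ bits | $N^{6.5}$ |
| Best search with unlimited memory | $N^{2}$ |

For a path, by contrast, no node ever waits. In pure coarse-to-fine search the Metropolis chain thus has the optimal exponent $\max_u a_u$, even against unlimited memory.

**Overlapping heuristics.** In a general design, heuristics may propose conflicting values and may condition on each other in cycles. Let $H$ denote Shannon entropy, with natural logarithms.

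**Theorem 3** *Let $w_1,\dots,w_M\ge0$ have sum $\|w\|$, and suppose that*
$$H(X_V)\le\sum_j w_j\,H(X_{B_j}\mid X_{A_j}) \tag{4}$$
*for all random vectors $X$ with finite range. Put $R(x)=\prod_j q_j(x)^{-w_j}$. There is a search with unlimited memory, using only draws and visits, such that for every instance and every state $x$,*
$$E[\tau(x)]\le C\,M^2\|w\|^2\,R(x)\,\ln^2\!\big(2M\|w\|R(x)\big), \tag{5}$$
*where $C$ is an absolute constant. If (4) fails for some $X$, then no search satisfies (5) on the design without coarse posteriors.*

For instance, heuristics on the three pairs of three variables hit $x$ in about $(q_{12}(x)q_{23}(x)q_{13}(x))^{-1/2}$ steps. Any linear information inequality with a negative coefficient can be put in the form (4), by writing $-H(X_S)=H(X_V\mid X_S)-H(X_V)$.

To include coarse posteriors, let $\Gamma$ be the closure of the set of positive multiples of entropy functions $S\mapsto H(X_S)$. This is the usual almost entropic cone [18].

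**Theorem 4** *For every fixed design, $\gamma(\infty)$ is the supremum of $h(V)$ over all $h\in\Gamma$ such that*
$$h(B_j)-h(A_j)\le c_j\ \ \text{for all }j,\qquad h(C_k)\le d_k\ \text{ or }\ h(C_k)=h(V)\ \ \text{for each }k. \tag{6}$$

One consequence is that no algorithm can decide whether extra heuristics improve on the exponent of a single full-state heuristic (Corollary 1).

## 3 Previous results

### 3.1 Markov chains guided by heuristics

The convergence rate of the independence Metropolis sampler is governed by the worst ratio $q/p$ over the whole space [10]. Its hitting time is not.

**Theorem (Maciuca and Zhu [12])** *For the independence Metropolis sampler on a finite space, started from $q$,*
$$\frac1{\min\{p(x),q(x)\}}\le E[\tau(x)]\le\frac1{\min\{p(x),q(x)\}}\cdot\frac1{1-\|p-q\|_{TV}}.$$

The lower bound here concerns this one chain. On a path, our assembly chain is a Metropolis version of the backtracking walk of Sinclair and Jerrum [15]. Rohatgi et al. [14] study that walk under inaccurate value estimates. The birth and death moves are reversible jumps [8]. Theorem 1 is a short application of the commute-time bound, and the new point is its optimality.

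### 3.2 Time and memory

The min–max problem (2) is the generalized tree pebbling problem of J. W. H. Liu [11], where the quantity minimized is storage. Here it appears as the exponent of time, and our lower bound does not assume that the search follows any pebbling rules.

Cutting a computation into windows and taking a union bound over memory contents is the method of Borodin and Cook [5]. Dinur [7] and Hao, Huang and Liu [9] carried it to problems with short outputs, by adding an outer test that forces many inner solutions to be produced. The classical separation in [9] has $O(N)$ queries with large memory and $\tilde\Omega(N^{5/4})$ with polylogarithmic memory. Its authors suggest deeper nesting as a route to larger gaps. Large gaps are also known for convex feasibility problems [19].

Our hard instance uses this nesting idea. Theorem 2 adds matching upper and lower exponents for every tree, all accuracies and every memory size.

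### 3.3 Joins and entropy

Suppose each $q_j(\cdot\mid a)$ is uniform on a list of at most $N^{c_j}$ entries. Listing the states that appear in all the lists is then a database join under degree constraints.

The PANDA algorithm of Abo Khamis, Ngo and Suciu [1] and its successor PANDAExpress [2] do this within the *polymatroid bound*, up to input size and logarithmic factors. That bound uses only Shannon-type inequalities. The analysis in [2] already works with products of conditional probabilities like $1/R(x)$. The *entropic bound* on the number of answers can be polynomially smaller [1].

Theorems 3 and 4 reach the entropic bound, and Theorem 3 needs only sampling access to the heuristics. Our bounds count calls, whereas those of [1, 2] count running time.

## 4 The first-hitting-time analysis for hierarchies

### 4.1 The hitting time of the assembly chain

[Proof of Theorem 1] Give $(S,y)$ the weight
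$$\pi(S,y)=\prod_{v\in\mathrm{top}(S)}p_v(y).$$
For each closed $S$ the weights sum to one, so the total weight is at most $2^n$.

Consider the birth of $u$ from $(S,y)$ to $(S\cup\{u\},y')$. Let $W$ be $\mathrm{top}(S)$ without the children of $u$. The product of the weight and the transition probability is
$$\frac1n\min\{p_u(y'),r_u(y')\}\prod_{v\in W}p_v(y'). \tag{7}$$
The reverse move gives the same value, so the chain satisfies detailed balance.

In a finite reversible chain, the expected time to pass from a state to a neighbour is at most the total weight divided by the flux (7) between them [3, Chapter 3]. Sum this bound along the path that builds $x$ in the order $\sigma$. □

Each transition makes at most $n+2$ calls and needs $N^{o(1)}$ bits. With the mixture at the root, an informed state has $\min\{p_u(x),r_u(x)\}\ge N^{-a_u}/2$ for all $u$. Hence $E[\tau(x)]=O(N^{\beta(0)})$.

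If a good schedule is known, the chain can be confined to its prefixes, proposing the next birth or the last death with probability $1/2$ each. The same proof then gives the bound for that schedule with $2(n+1)$ in place of $n2^n$.

### 4.2 A formula for the barrier

Fix $\mu$. Set $d_u=0$ at the root, and let $m_u=(d_u-\mu)_+$. The *weight* of a closed set is now
$$m(S)=\sum_{v\in\mathrm{top}(S)}m_v,$$
and the *load* of $u$ in a schedule is the bracket in (2).

For $t\ge0$, define from the leaves upward
$$\begin{aligned}
g_u(t)&=\sum_{v\text{ child of }u}\delta_v(t),\\
P_u(t)&=\max\Big\{a_u,\ \max_{0\le t'\le t}\,[t'+g_u(t')]\Big\},\\
\delta_u(t)&=\min\{m_u,\ P_u(t)-t\}.
\end{aligned} \tag{8}$$
In Section 4.3, $N^{-\delta_u(t)}$ will bound the fraction of plausible parts at $u$ that a search can handle in $N^t$ steps.

By induction, $P_u(t)-t$ and $\delta_u(t)$ are continuous, nonnegative, non-increasing, and zero for large $t$. Monotonicity holds because, for $t_1<t_2$,
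$$P_u(t_2)\le\max\{P_u(t_1),\,t_2+g_u(t_1)\}\le P_u(t_1)+t_2-t_1 .$$
Also $P_u(0)\ge a_u\ge m_u$. Let $t_u$ be the least $t\ge0$ with $P_u(t)-t=m_u$. Then
$$\delta_u(t)=m_u\quad(t\le t_u),\qquad \delta_u(t)=P_u(t)-t\ge g_u(t)\quad(t\ge t_u). \tag{9}$$

**Proposition 1** *We have $\beta(\mu)=\max_u t_u$. Moreover, there is an optimal schedule in which every node $u$ has a* block *$I_u\subseteq V_u$ of consecutive nodes ending with $u$, such that*

(a) *the whole schedule, and each $I_u\setminus\{u\}$, is a concatenation of blocks;*

(b) *$m(V_u\setminus I_u)\le m_u$.*

[Proof] *Step 1: a schedule with all loads at most $\max_u t_u$.* We build a schedule $\sigma_u$ of $V_u$ for each $u$. Its nodes carry *ranks* that do not increase along the schedule, and three properties hold.

1. Every rank is one of the numbers $t_w$, and the nodes of any one rank form a concatenation of blocks.
2. For every $t\ge0$, both prefixes $\{\text{rank}>t\}$ and $\{\text{rank}\ge t\}$ have weight at most $\delta_u(t)$.
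3. A node of rank $t$ has load at most $t+\delta_u(t)$ in $\sigma_u$.

Merge the schedules of the children by decreasing rank, breaking ties by a fixed order of the children. Append $u$ with rank $0$. Raise all ranks below $t_u$ to $t_u$, and let $I_u$ be the nodes that now have rank $t_u$. Nodes of equal rank from one child stay together, so property 1 and (a) hold.

For property 2, the prefixes at $t>t_u$ and the prefix $\{\text{rank}>t_u\}$ are unions of the corresponding prefixes of the children. Their weight is at most $g_u(t)\le\delta_u(t)$, by (9). The remaining prefixes equal $V_u$ and have weight $m_u=\delta_u(t)$. Taking the prefix $\{\text{rank}>t_u\}$ gives (b).

For property 3, consider a node of old rank $t'$ and new rank $t=\max\{t',t_u\}$. When it is scheduled, each other child is at one of its two prefixes for $t'$. Its load is therefore at most
$$t'+g_u(t')\le P_u(t)=t+\delta_u(t).$$
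The load of $u$ itself is $a_u\le P_u(t_u)$.

At the root $\delta_u=0$, so all loads are at most $\max_w t_w$.

*Step 2: no schedule does better.* Take any schedule of $V_u$ and a prefix $S$ not containing $u$. Let $\Lambda$ be the largest load after $S$. We claim that
$$\max\{t+m(S),\ \Lambda\}\ge P_u(t)\qquad\text{for all }t\ge0. \tag{10}$$

We use induction on $u$. Clearly $\Lambda\ge a_u$. Fix $t'\le t$. Call a prefix $S'\supseteq S$ with $u\notin S'$ *deficient* if $m(S'\cap V_v)<\delta_v(t')$ for some child $v$. If $S$ is not deficient, then $t+m(S)\ge t'+g_u(t')$.

Otherwise let $S'$ be the longest deficient prefix, with witness $v$. Since $m_v\ge\delta_v(t')$, we have $v\notin S'$. Apply (10) to $V_v$, the prefix $S'\cap V_v$ and the time $t'$. The first term of the maximum is less than $t'+\delta_v(t')\le P_v(t')$. So some later node $w\in V_v$ has load at least $t'+\delta_v(t')$ within $V_v$.

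The prefix ending with $w$ is not deficient, so every other child $v'$ adds at least $\delta_{v'}(t')$ to the load of $w$. Thus $\Lambda\ge t'+g_u(t')$, which proves (10).

Finally, restrict an optimal schedule to $V_u$, and take $S=\emptyset$ and $t=\beta(\mu)$. Then (10) gives $P_u(t)\le t$, so $t_u\le\beta(\mu)$. □

In the binary example, (8) gives $t_u=\mu$ at a leaf and $t_u=2+(i-2)(1-\mu)$ at a non-root node of height $i\ge1$. At the root it gives $2+(L-1)(1-\mu)$. This proves (3).

### 4.3 The lower bound: $\gamma(\mu)\ge\beta(\mu)$

**The instance.** From the leaves upward, define integers
$$Q_u=\lfloor N^{c_u}\rfloor,\qquad Y_u=Q_u\prod_{v\text{ child of }u}D_v,\qquad D_u=\min\{\lfloor N^{d_u}\rfloor,\ Y_u\}.$$
Then $Y_u=\Theta(N^{a_u})$ and $D_u=\Theta(N^{d_u})$. Write $[Q]=\{1,\dots,Q\}$. Let $\Omega_u=[Q_u]$, and let $q_u$ be uniform in every context. Choose independent, uniformly random injections
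$$\phi_u:[D_u]\to[Q_u]\times\prod_{v\text{ child of }u}[D_v].$$

These define lists $\mathcal L_u\subseteq\Omega_{V_u}$, whose members have serial numbers in $[D_u]$, as follows.

- A *candidate* at $u$ is a $y\in\Omega_{V_u}$ with $y_{V_v}\in\mathcal L_v$ for every child $v$.
- Its *code* consists of $y_u$ and the serial numbers of these parts. There are $Y_u$ candidates, one for each code.
- The candidate with code $\phi_u(i)$ is the member of $\mathcal L_u$ with serial number $i$.

Let $p_u$ be uniform on $\mathcal L_u$. The list at the root has a single member $x^*$, and $p$ is the point mass at $x^*$. This state is $(c,d)$-informed.

Fix a search with $s=N^{\mu+o(1)}$ bits and a number $0\le t_0<\beta(\mu)$. We consider only the first $N^{t_0}$ steps. The draws from the heuristics are independent of the $\phi_u$, so we may fix them along with the random bits. The search is then deterministic.

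A step *touches* a candidate $y$ at $u$ if it evaluates the posterior of $u$, or of an ancestor of $u$, at a point whose restriction to $V_u$ is $y$. Here the posterior of the root is $p$.

Condition on all the injections except $\phi_u$. If a step touches no candidate at $u$, its answer does not depend on $\phi_u$. If it touches $y$, its answer is determined by the preimage under $\phi_u$ of the code of $y$. A *window* is a run of consecutive steps.

**Lemma 1** *With probability $1-o(1)$, the following holds for all $u$ and $j$. Every window that touches $j$ distinct candidates at $u$ touches at most*
$$12\,jD_u/Y_u+s+\ln^2N$$
*distinct members of $\mathcal L_u$.*

[Proof] For $j>Y_u/2$ the bound exceeds $D_u$, so let $j\le Y_u/2$. Fix a starting time and a memory content, and run the search from there. List the distinct candidates at $u$ in order of first touch.

Given the other injections and the preimages of the earlier codes, each of the first $j$ candidates belongs to $\mathcal L_u$ with probability at most $2D_u/Y_u$. By the Chernoff bound, the number of members among them is at least $z$ with probability at most $2^{-z}$, provided $z\ge12jD_u/Y_u$.

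Now take a union bound over the $2^s$ memory contents and the polynomially many choices of starting time, $u$ and $j$. □

**Lemma 2** *On the event of Lemma 1, for each fixed $0\le t\le t_0$, every window of at most $N^t$ steps touches at most*
$$N^{a_u+t-P_u(t)+o(1)}\ \text{ candidates at }u,\qquad N^{d_u-\delta_u(t)+o(1)}\ \text{ members of }\mathcal L_u .$$

[Proof] We use induction from the leaves. Each step touches at most one candidate at $u$, so the window touches at most $N^t$ of them.

For $t'\le t$, cut the window into $O(N^{t-t'})$ windows of at most $N^{t'}$ steps. A step that touches a candidate at $u$ also touches its parts, which are members of the children's lists. By induction, each short window touches at most
$$Q_u\prod_{v\text{ child of }u}N^{d_v-\delta_v(t')+o(1)}\le N^{a_u-g_u(t')+o(1)}$$
candidates. The whole window thus touches at most $N^{a_u+t-[t'+g_u(t')]+o(1)}$. The best of these bounds is the first claim.

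Lemma 1 now bounds the number of members by
$$N^{d_u-(P_u(t)-t)+o(1)}+N^{\mu+o(1)}.$$
That number is also at most $N^{d_u}$. Since $\min\{\mu,d_u\}=d_u-m_u$, the second claim follows. □

[Proof of the lower bound in Theorem 2] By Proposition 1, some $u$ has $t_u>t_0$, and so $P_u(t_0)-t_0>0$. By Lemma 2 there is a $\theta>0$ such that, with probability $1-o(1)$, the search touches at most $Y_uN^{-\theta}$ candidates at $u$.

The part $x^*_{V_u}$ has code $\phi_u(i^*)$, where $i^*$ is determined by the injections at the proper ancestors of $u$. Condition on all injections except $\phi_u$. Until this code is touched, it is uniform among the untouched codes. It is therefore among the first $j$ touched with probability at most $j/Y_u$.

A visit to $x^*$ touches this part. Hence $P(\tau(x^*)\le N^{t_0})\le N^{-\theta}+o(1)$. □

### 4.4 Obtaining the upper bound

The assembly chain settles $\mu=0$. For general $\mu$ we process parts in batches, in the manner of a block nested-loop join. We use the schedule of Proposition 1, and write $W(u)$ for its waiting sets.

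Let $x$ be an informed state. For $u$ other than the root, let $G_u$ be the set of $y\in\Omega_{V_u}$ with
$$q_w(y)\ge N^{-c_w},\quad p_w(y)\ge N^{-d_w}\qquad\text{for all }w\in V_u .$$
Then $x_{V_u}\in G_u$ and $|G_u|\le N^{d_u}$. A *batch* for $u$ is a list of at most $\kappa=\lceil N^\mu\rceil$ elements of $G_u$, with repetitions allowed. In this subsection $Q_u=\lceil N^{c_u}\rceil$.

**Try$(u)$.** For each choice of one entry from the current batch of each child, draw $Q_u$ labels from $q_u$. If a resulting $y$ lies in $G_u$, keep it with probability $1/(Q_uq_u(y))$. At the root, simply visit every resulting state.

For each choice of entries, every extension in $G_u$ is kept once in expectation. It is kept at least once with probability $1-(1-1/Q_u)^{Q_u}\ge1/2$.

**Make$(u)$.** Let $I_u$ consist of the blocks $I_{w_1},\dots,I_{w_r}$ followed by $u$. Run the following nested loops:

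> for each batch emitted by Make$(w_1)$, …, for each batch emitted by Make$(w_r)$: run Try$(u)$.

The parts kept go into a buffer. Emit and empty the buffer whenever it holds $\kappa$ entries, and once more at the end if it is not empty. An emitted batch becomes the current batch of $u$, and Make$(u)$ is suspended while its caller uses that batch.

A *pass* runs the blocks that make up the whole schedule as nested loops in the same way. It stores $O(1)$ batches and counters for each node, so it needs $N^{\mu+o(1)}$ bits.

[Proof of the upper bound in Theorem 2] An *output at position $i$* is the tuple of current batches on the top of the first $i$ nodes, recorded whenever the $i$-th node emits. There is one empty output at position $0$. Make$(u)$ is called once for each output just before $I_u$. Try$(u)$ is run once for each output just before $u$.

We claim that there are measures $\nu_v$ on batches such that the expected number of times a tuple $(\mathbf b_v)$ is output is $\prod_v\nu_v(\mathbf b_v)$. This follows by induction on the position. Indeed, Make$(u)$ reads only the input batches on $\mathrm{top}(V_u\setminus I_u)$, uses fresh randomness, and leaves the batches on $W(u)$ unchanged. It therefore replaces the factors of its inputs by one new factor, which defines $\nu_u$.

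Write $|\nu_v|$ for total mass, and put $Z_u=\prod_{v\in W(u)}|\nu_v|$. We show by induction that each $y\in G_u$ has total multiplicity one under $\nu_u$. In particular the masses are positive. By the statement for the children, Try$(u)$ keeps $y$ an expected $Z_u$ times in a pass. Every part kept is emitted, and dividing by $Z_u$ gives the statement for $u$.

Each call of Make$(u)$ emits at most one batch that is not full. Hence
$$|\nu_u|\le\frac{|G_u|}{\kappa}+\prod_{v\in\mathrm{top}(V_u\setminus I_u)}|\nu_v|=O(N^{m_u}),$$
by induction and Proposition 1(b). The expected number of steps spent in Try$(u)$ is therefore at most
$$3Q_u\,Z_u\prod_{v\text{ child of }u}|G_v|=O\big(N^{a_u+\sum_{v\in W(u)}m_v}\big)=O(N^{\beta(\mu)}).$$

Suppose an output just before $u$ contains the corresponding part of $x$ in each of its batches. With probability at least $1/2$, Try$(u)$ then keeps $x_{V_u}$, or visits $x$ if $u$ is the root. A kept part is emitted before the batches on $W(u)$ change. So a pass visits $x$ with probability at least $2^{-n}$.

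Repeating independent passes gives $E[\tau(x)]=O(N^{\beta(\mu)})$. Since $\beta(\mu)$ is continuous in $(c,d)$, the slack $\varepsilon$ in Definition 3 has no effect. This completes the proof of Theorem 2. □

## 5 The first-hitting-time analysis for overlapping heuristics

### 5.1 The lower bound

We use the standard construction by type classes [6].

[Proof of the lower bounds in Theorems 3 and 4] Let $h\in\Gamma$ satisfy (6), and let $\theta>0$. Choose $X$ and $\alpha>0$ with $|\alpha H(X_S)-h(S)|<\theta$ for all $S$.

Let $J$ be the set of sequences of length $\lfloor\alpha\ln N\rfloor$ with a fixed empirical distribution, chosen to converge to the law of $X$. We regard each sequence as a state, whose label at $v$ is the sequence of $v$-coordinates. Under the uniform distribution on $J$, the marginal on $S$ is uniform on a set of size $N^{\alpha H(X_S)+o(1)}$.

Choose $x^*$ uniformly from $J$, and let $p$ be the point mass at $x^*$. Let $q_j$ be the conditional law of $B_j$ given $A_j$ under the uniform distribution on $J$, with a fixed choice in contexts that do not occur. If $h(C_k)\le d_k$, let $p_k$ be the marginal of that distribution. Otherwise $h(C_k)=h(V)$, and we let $p_k$ be the point mass at $x^*_{C_k}$. For large $N$, the mode is $(c+3\theta,d+3\theta)$-informed.

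Only the point masses depend on $x^*$. Run the search with all their values replaced by zero. This run is independent of $x^*$, and it agrees with the true run until a point mass is evaluated at its atom. Each step does so with probability at most $N^{-h(V)+\theta+o(1)}$. Therefore
$$E[\tau(x^*)]\ge N^{h(V)-\theta-o(1)}.$$
Letting $\theta\to0$ gives $\gamma(\infty)\ge h(V)$.

If $X$ violates (4), use this construction with $X$ itself and $\alpha=1$. Then
$$R(x^*)=N^{\sum_j w_jH(X_{B_j}\mid X_{A_j})+o(1)},$$
while every search needs $N^{H(X_V)-o(1)}$ steps. This contradicts (5). □

### 5.2 An optimistic search

The search visits any state that could still be well informed, and runs every heuristic in the context supplied by that state. Querying a still-possible witness is an idea from decision trees [4] and join algorithms [13]. The estimates below are upper confidence bounds, as in bandit algorithms.

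A *run* has at most $T$ rounds and a parameter $\eta\in(0,1]$. With a large absolute constant $C_0$, put
$$\lambda=\frac{C_0}{\eta}\ln\frac{2MT}{\eta},\qquad m=\Big\lceil\frac{2(2\lambda+1)(1+\ln T)}{\eta}\Big\rceil=O\Big(\frac1{\eta^2}\ln^2\frac{2MT}\eta\Big).$$

Every state $z$ has *optimistic values*, defined as follows.

- If $p_k$ has been evaluated at $z_{C_k}$, then $\hat p_k(z)=p_k(z)$. Otherwise $\hat p_k(z)=1$.
- If heuristic $j$ has not been used in the context $z_{A_j}$, then $\hat q_j(z)=1$. If it has been used there in $i\ge1$ rounds and has returned $z_{B_j}$ a total of $f$ times, then
$$\hat q_j(z)=\frac{(1+\eta)(f+\lambda)}{im}.$$

A rule, specified in Section 5.3, declares some states *plausible* according to these values. Each round picks an unvisited plausible state $z$. It visits $z$, evaluates every $p_k(z)$, and draws $m$ times from every $q_j(\cdot\mid z_{A_j})$. The run ends early if no such state remains.

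The next lemma shows that a long run itself produces a random vector of large entropy that obeys the constraints.

**Lemma 3** *Fix a state $x$. With probability at least $0.99$, both of the following hold.*

(a) *The optimistic values of $x$ never fall below its true values.*

(b) *If $t\ge1$ rounds are completed, there are a set $J$ of visited states with $|J|\ge t/((M+1)2^K)$ and a set $F\subseteq\{1,\dots,K\}$ such that, for $X$ uniform on $J$,*
$$\begin{aligned}
H(X_{B_j}\mid X_{A_j})&\le E[-\ln\hat q_j(X)]+4\eta&&\text{for all }j,\\
H(X_{C_k})&\le E[-\ln\hat p_k(X)]&&\text{for }k\notin F,\\
H(X_{C_k})&=H(X_V)&&\text{for }k\in F.
\end{aligned}$$
*Here the optimistic values of a state are those held just before its visit.*

[Proof] Consider $\nu$ draws from one distribution $q$, and let $f_b$ count the outcome $b$. Exponential Markov inequalities, with parameters $\eta$ and $\ln(1+\eta)$ respectively, give
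$$P\big((1+\eta)(f_b+\lambda)<\nu q(b)\big)\le e^{-\eta\lambda},\qquad P\big(f_b>(1+\eta)\nu q(b)+\lambda\big)\le e^{-\eta\lambda/2}. \tag{11}$$

We need the second bound for all outcomes at once. For $y\ge0$,
$$P(f_b>y+1)\le E[f_b;\,f_b>y+1]\le\nu q(b)\,P(f_b>y).$$
Summing over $b$, we find that with probability at least $1-\nu e^{-\eta\lambda/2}$,
$$f_b\le(1+\eta)\nu q(b)+\lambda+1\qquad\text{for all }b. \tag{12}$$

At most $MT$ contexts are used, and each receives a fresh independent sequence of draws. Apply (12) to these contexts for $\nu=m,2m,\dots,Tm$. Apply the first bound of (11), for the same values of $\nu$, to the $M$ entries of $x$. The total failure probability is at most $2MT^3me^{-\eta\lambda/2}$, which is below $0.01$ for large $C_0$.

Outside this event (a) holds. Moreover, if the context of $z$ has been used in $i\ge1$ rounds, then
$$\hat q_j(z)\le(1+\eta)^2q_j(z)+\frac{\eta}{i(1+\ln T)}. \tag{13}$$

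Call the first round that uses a context of a heuristic its *opener*. Join every round to the earlier openers of its contexts. There are at most $M$ of them, so the rounds can be properly coloured with $M+1$ colours. Split each colour class according to the set $F$ of those $k$ for which $z_{C_k}$ was new in that round. Let $J$ be the states of a largest resulting class.

For $k\in F$, the projections of $J$ on $C_k$ are distinct, so $H(X_{C_k})=H(X_V)$. For $k\notin F$, we have $\hat p_k=p_k$ on $J$, and Gibbs' inequality applies.

Now fix $j$ and a context $a$. Let $\tilde q(b\mid a)$ be the largest value of $\hat q_j(z)$ over the $z\in J$ with $z_{A_j}=a$ and $z_{B_j}=b$, or zero if there is none.

- If the opener of $a$ is in $J$, no other member of $J$ uses $a$. Then $\sum_b\tilde q(b\mid a)=1$.
- Otherwise (13) applies to all members of $J$ that use $a$, each with a different $i\le T$. Then $\sum_b\tilde q(b\mid a)\le(1+\eta)^2+\eta\le1+4\eta$.

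Gibbs' inequality for $\tilde q/(1+4\eta)$ gives the first claim of (b). □

### 5.3 Obtaining the upper bounds

[Proof of (5)] Taking all variables equal in (4) shows that $\|w\|\ge1$. We ignore the coarse posteriors, so $K=0$. For a number $R\ge1$, set
$$\eta=\frac1{4\|w\|},\qquad T=\lfloor e(M+1)R\rfloor+1,$$
and call $z$ plausible if $\prod_j\hat q_j(z)^{w_j}\ge1/R$.

On the event of Lemma 3, inequality (4) gives
$$\ln|J|=H(X_V)\le E\Big[-\sum_jw_j\ln\hat q_j(X)\Big]+4\eta\|w\|\le\ln R+1 .$$
Thus fewer than $T$ rounds are completed, and the run ends with no unvisited plausible state. If $R(x)\le R$, then $x$ is plausible throughout, so it has been visited.

The run takes at most
$$T(1+Mm)=O\big(M^2\|w\|^2R\ln^2(2M\|w\|R)\big)$$
steps. Perform independent runs with $R=1,2,4,\dots$. Each run with $R\ge R(x)$ fails with probability at most $0.01$, and summing the expected costs gives (5). □

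[Proof of the upper bound in Theorem 4] Let $t$ exceed the supremum in the theorem. Take $\eta=1$ and $T=\lceil N^t\rceil$. Call $z$ plausible if $\hat q_j(z)\ge N^{-c_j-\varepsilon}$ and $\hat p_k(z)\ge N^{-d_k-\varepsilon}$ for all $j$ and $k$.

We claim that for some $\varepsilon>0$ and all large $N$, on every instance, the run ends early on the event of Lemma 3. Otherwise there are sequences $\varepsilon\to0$ and $N\to\infty$ along which Lemma 3 provides random vectors $X$ with $H(X_V)=t\ln N+O(1)$. The functions $S\mapsto H(X_S)/\ln N$ are bounded and lie in $\Gamma$. Pass to a subsequence on which they converge and $F$ is constant. The limit satisfies (6) and has $h(V)=t$, a contradiction.

So each run visits an informed mode with probability at least $0.99$, and takes $N^{t+o(1)}$ steps. Repeating the run gives $\gamma(\infty)\le t$. □

A *polymatroid* is a monotone submodular set function that vanishes on $\emptyset$. Given an integer polymatroid $g$, form a design with no coarse posteriors and with the following heuristics:

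- $(\emptyset,S)$ with exponent $g(S)$, for every nonempty $S\subseteq V$;
- $(S,V)$ with exponent $g(V)-g(S)$, for every nonempty $S\ne V$.

Drawing from the full-state heuristic $(\emptyset,V)$ already achieves the exponent $g(V)$.

**Corollary 1** *For this design, $\gamma(\infty)<g(V)$ if and only if $g\notin\Gamma$. Consequently:*

(a) *There is a design on four variables whose search exponent is strictly below the polymatroid bound.*

(b) *No algorithm decides, from a design and its integer exponents, whether $\gamma(\infty)$ is smaller than the exponent of its full-state heuristic.*

[Proof] The feasible set in Theorem 4 is compact. A feasible $h$ with $h(V)=g(V)$ satisfies both $h(S)\le g(S)$ and $h(S)\ge g(S)$, so it equals $g$. This proves the equivalence.

The polymatroid bound is $g(V)$, since $g$ satisfies the constraints. Zhang and Yeung [20] showed that some polymatroid on four variables lies outside $\Gamma$. It can be taken to be integer, because $\Gamma$ is a closed cone and the polymatroid cone is rational. This gives (a).

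Yashfe [17] proved that membership of an integer vector in $\Gamma$ is undecidable. Every member of $\Gamma$ is a polymatroid, and that property is decidable. This gives (b). □

## 6 Future work

Our lower bounds are worst-case statements about black boxes. A particular vision posterior may have further structure that a search can exploit. Within the model, three problems remain.

1. The exponent for overlapping heuristics with limited memory is unknown. This includes the case in which a coarse pose is chosen first and several parts are then sought conditionally on it.
2. The optimistic search makes few calls, but finding a plausible state may require much computation. We do not know whether (5) can be achieved in running time for non-Shannon inequalities.
3. Theorem 2 keeps the tree fixed. For trees that grow with $N$, the dependence of the optimal hitting time on $n$ is open.
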